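\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Mon}{\mathsf{Mon}}
\newcommand{\TVPI}{\mathsf{TVPI}}
\newcommand{\Horn}{\mathsf{Horn}}
\newcommand{\DHorn}{\mathsf{DualHorn}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\All}{\mathsf{All}}

\title{Horn and TVPI formulations of integer point sets:\\
polymorphisms, auxiliary variables, and size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
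A \emph{formulation} of a set $S\subseteq\Z^n$ is a finite system of linear inequalities with integer coefficients whose integer solutions project onto $S$. For every set $S$ that has a formulation, bounded or not, we prove
\[
\begin{aligned}
S\text{ has a Horn formulation}
&\iff S\text{ is closed under the minimum},\\
S\text{ has a TVPI formulation}
&\iff S\text{ is closed under the median},
\end{aligned}
\]
where TVPI means two variables per inequality. We obtain a characterization of this kind for every family of coefficient vectors that includes those of the monotone two-variable inequalities.

The Horn characterization is efficient. A formulation of a min-closed set can be turned into a Horn formulation in polynomial time, provided that it has no auxiliary variables or that the set is finite. Without this proviso, exponential size can be necessary. The TVPI characterization is not efficient even in dimension three: we exhibit a lattice triangle of encoding length $O(\log T)$ whose integer points form a chain and need between $T-3$ and $T$ auxiliary variables.

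\medskip
\noindent\textbf{Keywords:} Horn system, TVPI system, polymorphism, extended formulation, integer programming
\end{abstract}

\section{Introduction}

A class of constraints can be described by the form of its members or by the operations that preserve their solution sets. For Boolean relations the two descriptions agree. Horn formulas define exactly the min-closed relations, and $2$-CNF formulas define exactly the median-closed ones~\cite{McK43,Hor51,Sch78}. There are parallel results for real polyhedra~\cite{CV72,Vei89,BM18b}.

Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY} studied this correspondence for the integer solutions of linear systems. They characterized unit two-variable-per-inequality (UTVPI) systems by the median and the directed midpoint. For general two-variable-per-inequality (TVPI) systems they found two obstacles. First, TVPI-representability is lost under projection, so no family of operations characterizes it in all dimensions. Second, the integer points of a polytope can be median-closed without being TVPI-representable.

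Closedness under an operation survives projection. It is therefore natural to allow auxiliary integer variables, as one does when modeling with integer programs. Two questions then arise. Does closedness under an operation guarantee a description by inequalities of the corresponding form? If so, can that description be short? We answer both.

\subsection*{Main results}

Let $V=\{1,\dots,n\}$. A \emph{formulation} of $S\subseteq\Z^V$ is a finite system $Ax+Bw\ge b$ with integer data such that
\[
S=\{x\in\Z^V : Ax+Bw\ge b\text{ for some integer vector }w\}.
\]
The entries of $w$ are its \emph{auxiliary variables}. An inequality, always written with ``$\ge$'', is \emph{Horn} if it has at most one positive coefficient. It is \emph{monotone} if, in addition, it has at most one negative coefficient.

Our results have four parts, of which (a) and (b) are central.

\medskip
\noindent(a): Representation by operations.
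If $S$ has a formulation, then
\begin{align}
S\text{ has a Horn formulation}&\iff S\text{ is min-closed},\label{eq:horn}\\
S\text{ has a TVPI formulation}&\iff S\text{ is median-closed}.\label{eq:tvpi}
\end{align}
Theorem~\ref{thm:main} proves such an equivalence for every row of Table~\ref{tab}, with no boundedness assumption. For finite rational systems, auxiliary variables thus remove both obstacles found in~\cite{KMYY}. That paper also admits infinite systems with real coefficients, which (a) does not cover.

\medskip
\noindent(b): Polynomial-time conversion to Horn form.
If the integer solution set of $Ax\ge b$ is min-closed, then a Horn formulation of it can be computed in polynomial time. The same holds for a finite min-closed set given by any formulation (Theorem~\ref{thm:horn}).

The propositional analogue is false, because of lower bounds for monotone circuits (Remark~\ref{rem:boolean}). As an application, any formulation of a finite set can be converted in polynomial time into one on which bounds propagation computes exact bounds (Corollary~\ref{cor:prop}). These results concern the size of a description. They do not make feasibility easy, since that problem is NP-complete already for monotone systems~\cite{Lag85}.

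\medskip
\noindent(c): Limits of efficient conversion.
Part (b) omits infinite sets given with auxiliary variables, and for these an exponential increase in size can be unavoidable (Theorem~\ref{thm:assign}). For \eqref{eq:tvpi}, exponential size is needed already for the integer points of a triangle in $\R^3$. For that example we determine the required number of auxiliary variables to within an additive constant (Theorem~\ref{thm:triangle}).

\medskip
\noindent(d): Classification.
Every family of coefficient vectors that includes the monotone ones has the expressive power of exactly one type in Table~\ref{tab}. Among these types, conversion of finite sets is polynomial precisely for Horn, dual Horn, and unrestricted systems.

\subsection*{Related work}

Sets closed under lattice operations on a chain have well-known descriptions by clauses~\cite{Top76,Vei89,JC95,GHSZ08}; Lemma~\ref{lem:clause} is of this kind. For \emph{finite} sets, (a) follows from such a description and the threshold encoding of an integer variable by $0$--$1$ variables~\cite{HN94}. The new content of (a) is the unbounded case, where this encoding would be infinite. Bodirsky and Mamino described max-closed and median-closed semilinear sets over $\mathbb Q$~\cite{BM18a,BM18b}.

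The sets that have some formulation were characterized by Jeroslow and Lowe~\cite{JL84}, and in terms of nested roundings by Basu, Martin, Ryan, and Wang~\cite{BMRW19}. Our Lemma~\ref{lem:round} rounds each variable separately, which is what preserves signs. Passing to residue classes of a large modulus also underlies the linear description of parametric integer hulls by Eisenbrand and Rothvoss~\cite{ER25}. Kimura and Makino~\cite{KM16} classified the complexity of integer linear systems by their sign patterns.

In (b) we store a witness in one large integer, an idea present in Lagarias's hardness proof~\cite{Lag85}. Our way of removing negation is reminiscent of Berkowitz's pseudo-complements for slice functions~\cite{Ber82}. The counting step in Theorem~\ref{thm:assign} follows Jerrum and Snir's lower bound for the permanent~\cite{JS82}. An additional argument is needed there because a Horn system, unlike a circuit, may contain cycles.

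\subsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes terminology and collects standard facts. Section~\ref{sec:rep} proves the representation theorem, and Section~\ref{sec:horn} gives the conversion algorithm. Section~\ref{sec:limits} contains the two lower bounds. Section~\ref{sec:class} completes the classification.

\section{Preliminaries}\label{sec:prelim}

This section introduces the types of systems, their operations, and the tools we take from integer programming.

\subsection{Sign patterns and operations}

An inequality has \emph{pattern} $(p,q)$ if it has $p$ positive and $q$ negative coefficients. The variable with a positive coefficient in a Horn inequality, if there is one, is its \emph{head}. The variables with negative coefficients are its \emph{tails}.

A \emph{type} $\Sigma$ is one of the sets of patterns in Table~\ref{tab}, and a \emph{$\Sigma$-formulation} uses only patterns from $\Sigma$. We write $\wedge$ and $\vee$ for minimum and maximum. Operations act on vectors coordinatewise. A set is \emph{$F$-closed} if it is closed under every operation in $F$, and $\cl_\wedge(S)$ is the smallest min-closed set containing $S$.

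\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
Type $\Sigma$ & Patterns $(p,q)$ & Operations $F_\Sigma$\\
\hline
$\Mon$ & $p,q\le1$ & $\wedge$, $\vee$\\
$\Pack_k$ & $p,q\le1$, or $p=0$ and $q\le k$ & $x\wedge(y\vee z)$, second smallest of $k+1$\\
$\Pack_\infty$ & $p,q\le1$, or $p=0$ & $x\wedge(y\vee z)$\\
$\Cov_k$ & $p,q\le1$, or $q=0$ and $p\le k$ & $x\vee(y\wedge z)$, second largest of $k+1$\\
$\Cov_\infty$ & $p,q\le1$, or $q=0$ & $x\vee(y\wedge z)$\\
$\TVPI$ & $p+q\le2$ & median\\
$\Horn$ & $p\le1$ & $\wedge$\\
$\DHorn$ & $q\le1$ & $\vee$\\
$\All$ & all & none\\
\hline
\end{tabular}
\caption{Types and their operations, where $2\le k<\infty$.}
\label{tab}
\end{table}

\begin{lemma}\label{lem:easy}
A set with a $\Sigma$-formulation is $F_\Sigma$-closed.
\end{lemma}

\begin{proof}
Closedness passes to intersections and projections, so it suffices to treat one inequality $ax\ge b$. Let $y$ be the result of applying an operation to solutions. Then $y$ is a solution as soon as some argument $x$ has $a_jy_j\ge a_jx_j$ for all $j$.

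For a Horn inequality and $\wedge$, take an argument that minimizes the head, or any argument if there is no head. The dual statement holds for $\vee$. Hence monotone inequalities are preserved by all compositions of $\wedge$ and $\vee$, and these include every operation in the table.

For a TVPI inequality and the median, each of the two coordinates rules out at most one of the three arguments. For pattern $(0,q)$ with $q\le k$ and the second smallest of $k+1$ arguments, each coordinate again rules out at most one. For pattern $(0,q)$ and $x\wedge(y\vee z)$, take $x$. The remaining cases are dual.
\end{proof}

For $P,Q\subseteq V$, which may overlap, define
\[
U_{P,Q}(S)=\{u\in\Z^{|P|+|Q|} : u\ge(s_P,-s_Q)\text{ for some }s\in S\}.
\]

\begin{lemma}\label{lem:clause}
Let $S\subseteq\Z^V$ be $F_\Sigma$-closed and let $r\in\Z^V\setminus S$. Then there are $P,Q\subseteq V$ with $(|P|,|Q|)\in\Sigma$ and $(r_P,-r_Q)\notin U_{P,Q}(S)$.
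\end{lemma}

\begin{proof}
The last condition says that every $x\in S$ satisfies at least one of the \emph{positive literals} $x_j>r_j$ $(j\in P)$ or the \emph{negative literals} $x_j<r_j$ $(j\in Q)$. This holds for $P=Q=V$. Choose an inclusion-minimal set of literals for which it holds. Each literal then has a \emph{witness} in $S$ that satisfies this literal and no other.

Each of the following points, when it exists, satisfies no literal and so lies outside $S$:
\begin{itemize}
\item the minimum of the witnesses of two positive literals;
\item the median of the witnesses of three literals;
\item $x\wedge(y\vee z)$, where $x$ witnesses a positive literal and $y,z$ witness two negative literals;
\item if $P=\emptyset$, the second smallest of the witnesses of $k+1$ negative literals.
\end{itemize}
These statements and their duals force $(|P|,|Q|)\in\Sigma$ for every type $\Sigma$. For $\Pack_k$ and $\Pack_\infty$, note that $x\wedge y=x\wedge(y\vee y)$.
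\end{proof}

\subsection{Integer solutions of linear systems}

All sizes refer to binary encoding. Linear programs can be solved in polynomial time. In the same time one can find the linear span and a relative interior point of a rational cone given by inequalities, as well as a basis of the integer points of a rational subspace~\cite{Sch86}. We also need the following decomposition.

\begin{lemma}[{cf.\ \cite[Section~17.1]{Sch86}}]\label{lem:small}
Given a system $Az\ge b$ with integer data, one can compute in polynomial time a positive integer $M$ with the following property. There are integer vectors $g_1,\dots,g_r$ with $Ag_l\ge0$ such that, for every integer $N\ge1$, every integer solution has the form
\[
z^0+N\sum_l k_lg_l\qquad(k_l\in\Z_{\ge0}),
\]
where $z^0$ is an integer solution with $\|z^0\|_\infty\le NM$.
\end{lemma}

\begin{proof}
Let $m$ be the number of variables. The real solution set is the sum of a polytope and a cone with integer generators $g_l$. By Cramer's rule, the polytope and the generators can be taken in $[-\Delta,\Delta]^m$, where $\Delta$ is computable in polynomial time. Write an integer solution as $p+\sum_l\lambda_lg_l$, with $p$ in the polytope and at most $m$ nonzero $\lambda_l\ge0$. Take $k_l=\lfloor\lambda_l/N\rfloor$ and $M=(m+1)\Delta$.
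\end{proof}

\section{Operation-based characterizations of formulations}\label{sec:rep}

This section proves the representation theorem, which contains \eqref{eq:horn} and \eqref{eq:tvpi}.

\begin{theorem}[Representation theorem]\label{thm:main}
For a type $\Sigma$ and a set $S\subseteq\Z^V$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $S$ has a $\Sigma$-formulation.
\item[\textup{(ii)}] $S$ has a formulation and is $F_\Sigma$-closed.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:clause} reduces the theorem to the sets $U_{P,Q}(S)$. These sets are \emph{up-closed}, that is, closed under increasing a coordinate. The next lemma describes such a set by finitely many inequalities in separately rounded variables. Rounding of a vector is coordinatewise.

\begin{lemma}[Separate rounding]\label{lem:round}
Let $U\subseteq\Z^k$ be nonempty and up-closed, and suppose that $U$ has a formulation. Then there is an integer $N\ge1$ such that $U$ is the set of integer solutions of finitely many inequalities
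\begin{equation}\label{eq:round}
c\cdot\left\lceil\frac{u-\rho}{N}\right\rceil\ge\beta,
\qquad c\in\Z^k_{\ge0},\quad\rho\in\Z^k,\quad\beta\in\Z.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:small} with $N=1$ to the formulation and project. This gives $U=F_0+\sum_l\Z_{\ge0}\,g_l$ for a finite set $F_0$ and finitely many integer vectors $g_l$. Since $U$ is up-closed, we may include the unit vectors among the $g_l$. The real cone $K$ generated by the $g_l$ then has a finite description
\[
K=\{y : a_ty\ge0\ (t\in I)\},\qquad a_t\in\Z^k_{\ge0}.
\]

Let $d$ be a positive common multiple of the nonzero minors of the matrix with columns $g_l$. By Carath\'eodory's theorem and Cramer's rule, $d(K\cap\Z^k)\subseteq\sum_l\Z_{\ge0}\,g_l$. Put $F=F_0+\sum_l\{0,\dots,d-1\}\,g_l$. Then $U=F+d(K\cap\Z^k)$, that is,
\begin{equation}\label{eq:member}
u\in U\iff\text{some }f\in F\text{ has }u\equiv f\ (\mathrm{mod}\ d)\text{ and }a_tu\ge a_tf\text{ for all }t\in I.
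\end{equation}

Choose $R\ge0$ with $|a_tf|\le R$ for all $t\in I$ and $f\in F$, and let $N>2R$ be a multiple of $d$. For $J\subseteq I$ and $\rho\in\{0,\dots,N-1\}^k$, set
\[
c_J=\sum_{t\in J}a_t,\qquad
\beta_{J,\rho}=\min\{c_Jy : y\in\Z^k,\ \rho+Ny\in U\}.
\]
The minimum exists: $U$ meets every residue class because it is nonempty and up-closed, and $a_tu\ge-R$ on $U$. We claim that the inequalities \eqref{eq:round} with data $(c_J,\rho,\beta_{J,\rho})$ define $U$.

Every $u\in U$ satisfies them, because $\rho+N\lceil(u-\rho)/N\rceil\ge u$ also lies in $U$.

Conversely, suppose that $u$ satisfies them. Let $\rho$ be the residue of $u$ modulo $N$, and let $J=\{t : a_tu\le R\}$. The inequality for $(J,\rho)$ yields $u'\in U$ with $u'\equiv u\pmod N$ and $c_Ju'\le c_Ju$. For $t\in J$, the number $a_t(u'-u)$ is a multiple of $N$ and is at least $-2R>-N$, so it is nonnegative. These numbers have a nonpositive sum, so they all vanish.

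Take $f$ as in \eqref{eq:member} for $u'$. Then $u\equiv f\pmod d$. For $t\in J$ we have $a_tu=a_tu'\ge a_tf$, and for $t\notin J$ we have $a_tu>R\ge a_tf$. Hence $u\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:easy} gives (i)$\Rightarrow$(ii). Assume (ii). The empty set is defined by two contradictory bounds, so let $S\ne\emptyset$. By Lemma~\ref{lem:clause},
\[
S=\{x\in\Z^V : (x_P,-x_Q)\in U_{P,Q}(S)\text{ whenever }(|P|,|Q|)\in\Sigma\}.
\]
Each $U_{P,Q}(S)$ is nonempty and up-closed and has a formulation. By Lemma~\ref{lem:round}, the set $S$ is therefore defined by finitely many conditions
\[
\sum_{j\in P}c_j\left\lceil\frac{x_j-\rho_j}{N}\right\rceil
-\sum_{j\in Q}c'_j\left\lfloor\frac{x_j+\rho'_j}{N}\right\rfloor\ge\beta
\]
with $c,c'\ge0$ and $(|P|,|Q|)\in\Sigma$. Such a condition holds if and only if there are integers $y_j$ $(j\in P)$ and $y'_j$ $(j\in Q)$ with
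\[
x_j-Ny_j\ge\rho_j-N+1,\qquad
Ny'_j-x_j\ge\rho'_j-N+1,\qquad
\sum_{j\in P}c_jy_j-\sum_{j\in Q}c'_jy'_j\ge\beta .
\]
The first two groups are monotone. The last inequality has at most $|P|$ positive and at most $|Q|$ negative coefficients, so its pattern lies in $\Sigma$. Using new variables for each condition gives a $\Sigma$-formulation.
\end{proof}

\section{Polynomial-time conversion to Horn form}\label{sec:horn}

The construction above lists all residue classes modulo $N$, so it can be very large. This section shows how a Horn system avoids that enumeration.

\begin{theorem}[Conversion to Horn form]\label{thm:horn}
There are polynomial-time algorithms for the following tasks.
\begin{enumerate}
\item[\textup{(i)}] Given a formulation of a finite set $S$, compute a Horn formulation of $\cl_\wedge(S)$.
\item[\textup{(ii)}] Given integer $A$ and $b$ such that $S=\{x\in\Z^V : Ax\ge b\}$ is min-closed, compute a Horn formulation of $S$.
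\end{enumerate}
\end{theorem}

We first show that a Horn system can check arbitrary linear conditions on the digits of an integer, which yields (i). For (ii), we describe the recession cone by Horn inequalities and then repair the original inequalities one at a time. Both parts use the fact that
\begin{equation}\label{eq:minclosure}
x\in\cl_\wedge(S)\iff\text{for every }i\in V\text{ there is }s\in S\text{ with }s\ge x\text{ and }s_i=x_i.
\end{equation}

\subsection{Witnesses stored in one integer}

Let $\zeta$ be an integer variable. A \emph{floor form} is an expression
\[
\varphi(\zeta)=\alpha_0+\sum_{k\ge1}\alpha_k\lfloor\zeta/M_k\rfloor
\]
with finitely many integers $\alpha_k$, of arbitrary sign, and positive integers $M_k$. For example, the base-$B$ digit $\lfloor\zeta/B^{j}\rfloor-B\lfloor\zeta/B^{j+1}\rfloor$ is a floor form.

\begin{lemma}\label{lem:floor}
Consider a finite system in integer variables $x,y,\zeta$ whose constraints have the forms
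\begin{enumerate}
\item[\textup{(F1)}] $ax+dy\le\varphi(\zeta)$, with nonnegative integer vectors $a$ and $d$;
\item[\textup{(F2)}] $x_j-Ny_j\le\varphi(\zeta)$, with a positive integer $N$;
\item[\textup{(F3)}] $x_i\ge\lfloor\zeta/M\rfloor$, with a positive integer $M$.
\end{enumerate}
Here each constraint may have its own floor form $\varphi$. A Horn formulation of the projection of the solution set onto $x$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The key is the identity
\[
\zeta-\left\lfloor\frac\zeta M\right\rfloor=\left\lceil\frac{(M-1)\zeta}{M}\right\rceil .
\]
It shows that both $\lfloor\zeta/M\rfloor$ and its complement in $\zeta$ are roundings of nonnegative multiples of $\zeta$.

Choose an integer $\lambda$ that is at least $\sum_{k\ge1}|\alpha_k|$ for every floor form in the system. Fix one such form $\varphi$, and let $\alpha^+$ be the sum of its positive coefficients $\alpha_k$ with $k\ge1$. Introduce integer variables $u_k$ and $w$, subject to the Horn inequalities
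\[
\begin{aligned}
M_ku_k&\ge(M_k-1)\zeta&&\text{if }\alpha_k>0,\\
M_ku_k&\ge\zeta-M_k+1&&\text{if }\alpha_k<0,\\
w&\ge(\lambda-\alpha^+)\zeta+\textstyle\sum_{k\ge1}|\alpha_k|u_k-\alpha_0 .
\end{aligned}
\]
The least admissible $u_k$ is $\zeta-\lfloor\zeta/M_k\rfloor$ in the first case and $\lfloor\zeta/M_k\rfloor$ in the second. Hence the admissible values of $w$ are exactly those with $\lambda\zeta-w\le\varphi(\zeta)$. We may therefore replace $\varphi(\zeta)$ by $\lambda\zeta-w$ in (F1) and (F2).

Next substitute $y_j=Y_j-\lambda\zeta$, with new integer variables $Y_j$. The three kinds of constraints become
\begin{align*}
\lambda\Bigl(1+\sum_jd_j\Bigr)\zeta&\ge ax+dY+w,\\
NY_j&\ge x_j+(N-1)\lambda\zeta+w,\\
Mx_i&\ge\zeta-M+1 .
\end{align*}
All of these are Horn.
\end{proof}

Taking $a=d=0$ in (F1), we can impose any linear inequality or equation with integer coefficients on floor forms.

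\begin{proof}[Proof of Theorem~\ref{thm:horn}(i)]
Let the formulation have $m$ variables in total, and take $M$ from Lemma~\ref{lem:small}. If $S\ne\emptyset$, then the $x$-part of every $g_l$ is zero, since $S$ is finite. Thus $S$ is the projection of the integer solutions in $[-M,M]^m$.

Put $B=2M+1$. Let $(s,w)$ consist of the lowest $m$ base-$B$ digits of $\zeta$, each decreased by $M$, and let $v=\lfloor\zeta/B^m\rfloor$. These are floor forms. As $\zeta$ varies, $(s,w,v)$ runs through all integer points of $[-M,M]^m\times\R$.

For a fixed $i\in V$, require that $(s,w)$ solve the given formulation, and that
\[
v=s_i,\qquad x\le s,\qquad x_i\ge v .
\]
The last constraint has the form (F3), and the others have the form (F1). The projection onto $x$ is the condition for $i$ in \eqref{eq:minclosure}. Apply Lemma~\ref{lem:floor} for each $i$, with separate auxiliary variables, and combine the $n$ resulting systems.
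\end{proof}

\subsection{Unbounded solution sets}

Min-closed real polyhedra are known to have Horn descriptions~\cite{CV72,Vei89}. We need an algorithmic version for cones.

\begin{lemma}\label{lem:cone}
Suppose that $S=\{x\in\Z^V : Ax\ge b\}$ is nonempty and min-closed. Then one can compute in polynomial time a Horn system $Hx\ge h$ that is valid on $S$ and satisfies
\[
\{g\in\R^V : Hg\ge0\}=C:=\{g\in\R^V : Ag\ge0\}.
\]
\end{lemma}

\begin{proof}
Let $s\in S$ and let $g,g'\in C$ be integer vectors. For every integer $t\ge0$, the point $s+t(g\wedge g')=(s+tg)\wedge(s+tg')$ lies in $S$. Hence $g\wedge g'\in C$. By scaling and density, $C$ is min-closed. Its linear span $L$ is min-closed too, as one sees by translating a small neighborhood of $0$ in $L$ to a relative interior point of $C$.

Consequently, $L$ contains the positive and negative parts of each of its vectors. The nonzero vectors of minimal support in $L$, which span $L$, are therefore nonnegative up to sign. If two nonnegative ones have intersecting supports, then their minimum is supported on the intersection, so they have equal supports and are proportional. Thus $L$ has a basis of nonnegative vectors with disjoint supports, namely its basis in reduced echelon form. In other words, $L$ is defined by equations $g_j=0$ and $g_j=\gamma g_l$, where $\gamma>0$ and $l$ is a pivot coordinate. Each equation is a pair of monotone inequalities.

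Use these equations to eliminate the other coordinates from $Ag\ge0$. The result describes a full-dimensional min-closed cone in the pivot coordinates. Suppose that a facet-defining row $a$ had two positive entries, say $a_1$ and $a_2$. For $g$ in the relative interior of the facet and small $\varepsilon>0$, both points $g\pm\varepsilon(a_2e_1-a_1e_2)$ would lie in the cone, while their minimum would violate $a$. So the rows that are not Horn are redundant, and we delete them.

The remaining rows and the equations of $L$, with denominators cleared, form $H$. Every row of $H$ is bounded below on $\{x\in\R^V : Ax\ge b\}$, so linear programming gives a suitable $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}(ii)]
We may assume that $A$ has at least one row. Run the algorithm of Lemma~\ref{lem:cone}. Check that $Ax\ge b$ has a real solution and that the output is a Horn system with recession cone $C$. If the algorithm or the check fails, then $S=\emptyset$, and we output a contradiction. Otherwise we construct a set $G_{k,i}$ for every row index $k$ and every $i\in V$.

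\emph{Step 1: the rows that are nearly tight when row $k$ fails.}
Let $F=\{g\in C : A_kg=0\}$, and let $J$ index the rows of $A$ that vanish on $F$. Note that $k\in J$. If the polyhedron
\[
X_k=\{x\in\R^V : Hx\ge h,\ A_kx\le b_k\}
\]
is nonempty, then its recession cone is $F$. We can therefore compute an integer $R\ge0$ such that
\begin{equation}\label{eq:R}
A_lx-b_l\le R\qquad\text{for all }x\in X_k\text{ and }l\in J.
\end{equation}

The set $S_J=\{x\in\Z^V : A_Jx\ge b_J\}$ is min-closed. Indeed, some integer vector $g\in F$ has $A_lg>0$ for all $l\notin J$. If $x,x'\in S_J$ and $t$ is a large integer, then $x+tg$ and $x'+tg$ lie in $S$. So does their minimum $(x\wedge x')+tg$, and $A_Jg=0$ gives $x\wedge x'\in S_J$.

\emph{Step 2: a normal vector and a modulus.}
Define
\begin{gather*}
O_i=\{o\in\R^V : o\le0,\ o_i=0\},\qquad K=\{g\in\R^V : A_Jg\ge0\}+O_i,\\
\Pi=\{\mu\in\R^J_{\ge0} : (\mu A_J)_j\le0\text{ for all }j\ne i\}.
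\end{gather*}
By Farkas's lemma, $K=\{y : \mu A_Jy\ge0\text{ for all }\mu\in\Pi\}$. Compute an integer point $\mu^*$ in the relative interior of $\Pi$, and put $c=\mu^*A_J$. Then $c_j\le0$ for $j\ne i$. Using Cramer's rule, also compute a bound $\Delta$ such that $\Pi$ is generated by integer vectors with entries at most $\Delta$. We do not list these generators.

The subspace $L=\{y : \mu A_Jy=0\text{ for all }\mu\in\Pi\}$ is contained in $K$ and can be computed from the span of $\Pi$. Find a basis of the lattice $L\cap\Z^V$. By linear programming, write each basis vector and its negative as $g+o$ with $A_Jg\ge0$ and $o\in O_i$. Let $N>|J|\Delta R$ be a common multiple, of polynomial size, of the denominators that occur. Then
\begin{equation}\label{eq:lift}
\text{for every }y\in L\cap\Z^V,\quad Ny=g+o\ \text{ for some }g,o\in\Z^V\text{ with }A_Jg\ge0,\ o\in O_i.
\end{equation}
With $M$ from Lemma~\ref{lem:small} for $Ax\ge b$, define
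\[
G_{k,i}=\{s+Ny+o : s\in S,\ \|s\|_\infty\le NM,\ y\in\Z^V,\ cy\ge0,\ o\in O_i\cap\Z^V\}.
\]

\emph{Step 3: correctness.}
We claim that
\begin{equation}\label{eq:intersection}
S=\{x\in\Z^V : Hx\ge h\}\cap\bigcap_{k,i}G_{k,i}.
\end{equation}
If $S=\emptyset$, then every $G_{k,i}$ is empty and the claim holds. By Lemma~\ref{lem:small}, every $x\in S$ equals $s+Ng$, where $s\in S$, $\|s\|_\infty\le NM$, and $g\in C\cap\Z^V$. Since $cg=\mu^*A_Jg\ge0$, we get $x\in G_{k,i}$. So $S$ is contained in the right-hand side.

Conversely, let $x$ lie in the right-hand side, and suppose that $A_kx<b_k$. Then $x\in X_k$. Fix $i$ and write $x=s+Ny+o$ as in the definition of $G_{k,i}$. Let $\mu$ be one of the integer generators of $\Pi$. We have $\mu A_Jo\ge0$ and $A_Js\ge b_J$, so \eqref{eq:R} gives
\[
N\,\mu A_Jy\le\mu(A_Jx-b_J)\le|J|\Delta R<N .
\]
The integer $\mu A_Jy$ is therefore nonpositive. Thus the linear function $\mu\mapsto\mu A_Jy$ is nonpositive on $\Pi$. At the relative interior point $\mu^*$ its value is $cy\ge0$, so it vanishes on all of $\Pi$. Hence $y\in L$.

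By \eqref{eq:lift}, we have $Ny=g+o'$ with integer vectors $g$ and $o'$ such that $A_Jg\ge0$ and $o'\in O_i$. The point $s^{(i)}=s+g$ lies in $S_J$, and $x-s^{(i)}=o+o'\in O_i$. This means that $s^{(i)}\ge x$, with equality in coordinate $i$. Doing this for every $i$ gives $x=\bigwedge_is^{(i)}\in S_J$. Since $k\in J$, this contradicts $A_kx<b_k$ and proves \eqref{eq:intersection}.

\emph{Step 4: a Horn formulation of $G_{k,i}$.}
Put $B=2NM+1$. Let $s_1,\dots,s_n,q$ be the lowest $n+1$ base-$B$ digits of $\zeta$, each decreased by $NM$. Define two further floor forms by
\[
v=\left\lfloor\frac{\zeta}{B^{n+1}}\right\rfloor,\qquad
\eta=\left\lfloor\frac{\zeta}{NB^{n+1}}\right\rfloor-q=\left\lfloor\frac vN\right\rfloor-q .
\]
With integer variables $y_j$ for $j\ne i$, impose
\begin{gather*}
As\ge b,\qquad v=s_i+N\eta,\qquad x_i\le v,\qquad\sum_{j\ne i}(-c_j)y_j\le c_i\eta,\\
x_j-Ny_j\le s_j\quad(j\ne i),\qquad x_i\ge v .
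\end{gather*}
A solution shows that $x\in G_{k,i}$, by taking $y_i=\eta$. Conversely, given $x=s+Ny+o\in G_{k,i}$, choose $\zeta$ so that it encodes $s$, $q=\lfloor s_i/N\rfloor$, and $v=x_i$. Then $\eta=y_i$, and all the constraints hold.

The constraints in the first line have the form (F1), and those in the second have the forms (F2) and (F3). Lemma~\ref{lem:floor} thus gives a Horn formulation of $G_{k,i}$ in polynomial time. Combining these formulations according to \eqref{eq:intersection} completes the proof.
\end{proof}

\subsection{Consequences}

\begin{remark}[The propositional analogue fails]\label{rem:boolean}
Tardos~\cite{Tar88} gave monotone Boolean functions $f$ that have circuits of polynomial size but no monotone circuits of polynomial size. The set $f^{-1}(0)$ is min-closed, and encoding a circuit gives a formulation of it of polynomial size. By Theorem~\ref{thm:horn}(i), it has a Horn formulation of polynomial size. It has no such description by propositional Horn clauses with auxiliary Boolean variables, because unrolling unit propagation would give a small monotone circuit for $f$.
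\end{remark}

The next consequence needs no closedness assumption. \emph{Bounds propagation} maintains integer bounds $\ell_j\le z_j\le u_j$. For an inequality $az\ge b$, it tightens the bounds on $z_j$ using
\[
a_jz_j\ge b-\sum_{k\ne j}\max\{a_k\ell_k,\,a_ku_k\}.
\]
It repeats such steps until it reaches a contradiction or a fixed point.

\begin{corollary}[Exact bounds propagation]\label{cor:prop}
From a formulation of a finite set $S$, one can compute in polynomial time a formulation of $S$, with bounds on all variables, that has the following property. For every box $B\subseteq\Z^V$, propagation started from $x\in B$ reaches a contradiction if $S\cap B=\emptyset$. Otherwise its final bounds on $x$ give the smallest box containing $S\cap B$.
\end{corollary}

\begin{proof}
The min-closure of $\{(s,-s) : s\in S\}$ consists of the pairs $(\ell,-u)$ such that $[\ell,u]$ is the bounding box of a nonempty subset of $S$. Compute a Horn formulation of it in variables $(x,x')$, and bound all variables using Lemma~\ref{lem:small}. Adding $x+x'=0$ gives a formulation of $S$.

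Propagation never removes a solution. At a fixed point without contradiction, the vector of lower bounds satisfies every Horn inequality, and the lower bounds of $x'$ are the negatives of the upper bounds of $x$. The final box for $x$ is therefore the bounding box of a nonempty subset of $S\cap B$, and it contains all of $S\cap B$.
\end{proof}

For unit propagation on CNF encodings, the corresponding statement is false~\cite{BKNW09}. The corollary does not bound the number of propagation steps, and computing such fixed points is NP-hard in general~\cite{BKNV11}.

\section{Limits of efficient conversion}\label{sec:limits}

This section shows that Theorem~\ref{thm:horn} has no TVPI analogue and does not extend to arbitrary formulations of infinite sets. Both lower bounds are unconditional.

\subsection{TVPI formulations}

For an integer $T\ge3$, let
\[
S_T=\{(t,t,0) : t=0,\dots,T\}\cup\{(2T^2,T,1)\}.
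\]
This is the set of integer points of the triangle
\[
x_3\ge0,\qquad Tx_3\le x_2\le T,\qquad x_1=x_2+(2T^2-T)x_3 ,
\]
whose encoding length is $O(\log T)$. The set $S_T$ is a chain, so it is closed under every operation in Table~\ref{tab}.

\begin{theorem}\label{thm:triangle}
Every formulation of $S_T$ of type $\TVPI$, $\Pack_\infty$, or $\Cov_\infty$ has at least $T-3$ auxiliary variables. This remains true if infinitely many inequalities with real coefficients are allowed. On the other hand, $S_T$ has a $\Mon$-formulation with $T$ auxiliary variables.
\end{theorem}

\begin{proof}
For the upper bound, take the inequalities
\[
0\le x_3\le1,\quad 0\le x_2\le T,\quad x_2\le x_1\le2T^2,\quad 2T^2x_3\le x_1\le T+2T^2x_3,
\]
together with $x_1\le t-1+2T^2y_t$ and $ty_t\le x_2$ for $t=1,\dots,T$. The latter express that $x_1\ge t$ implies $x_2\ge t$.

For the lower bound, let $X$ be the integer solution set of a formulation. Choose $a,c\in X$ that project to $(0,0,0)$ and $(2T^2,T,1)$. We may assume that $a\le c$. For $\TVPI$, negate the auxiliary variables $v$ with $a_v>c_v$. For $\Pack_\infty$, replace $a$ by $a\wedge c$. For $\Cov_\infty$, replace $c$ by $a\vee c$.

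An inequality whose nonzero coefficients all have one sign holds on the whole box $[a,c]$, because it holds at $a$ and $c$. Every other inequality has pattern $(1,1)$. Hence $X'=X\cap[a,c]$ is closed under $\wedge$ and $\vee$. For $z\in X$, the point $a\vee(z\wedge c)$ lies in $X'$ and has the same projection as $z$. So $X'$ projects onto $S_T$.

Substitute the constant value for each variable with $a_v=c_v$, and discard the inequalities that hold on the whole box. For the remaining variables, write
\[
\hat z_v=\frac{z_v-a_v}{c_v-a_v}\in[0,1].
\]
An inequality with head $h$ and tail $l$ holds on the segment from $a$ to $c$. It therefore holds at every $z\in[a,c]$ with $\hat z_h\ge\hat z_l$.

For each variable $v$, let $z^v$ be the least element of $\{z\in X' : \hat z_v\ge1/T\}$. It exists because this set is finite and min-closed and contains $c$. We claim that each $t\in\{1,\dots,T\}$ is the second coordinate of some $z^v$. This gives at least $T$ variables in total.

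Take $z\in X'$ projecting to $(t,t,0)$, and let $W=\{v : \hat z_v\ge1/T\}$. The set $W$ contains the second variable but not the first. The point $w=\bigvee_{v\in W}z^v$ lies in $X'$ and satisfies $w\le z$. Let $z'$ agree with $w$ on $W$ and with $z$ elsewhere. We check an inequality with head $h$ and tail $l$ at $z'$.
\begin{itemize}
\item If $h$ and $l$ are both in $W$, or both outside $W$, it holds because it holds at $w$ and at $z$.
\item If $h\notin W$ and $l\in W$, it holds because passing from $z$ to $z'$ only lowers the tail.
\item If $h\in W$ and $l\notin W$, it holds because $\hat z'_h\ge1/T>\hat z'_l$.
\end{itemize}
Thus $z'\in X'$. Its first coordinate is $t$, so its second coordinate $w_2$ is also $t$. Hence $z^v_2=t$ for some $v\in W$.
\end{proof}

\subsection{Horn formulations of infinite sets}

For $d\ge4$, consider the epigraph of the maximum weight of an assignment:
\[
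E_d=\Bigl\{(x_0,u)\in\Z\times\Z^{d\times d} : x_0\ge\sum_{i=1}^du_{i\sigma(i)}\text{ for every permutation }\sigma\Bigr\}.
\]
It is min-closed, since it is defined by Horn inequalities. By integral duality for the assignment problem~\cite{Sch86}, it has the formulation
\[
x_0\ge\sum_ip_i+\sum_jq_j,\qquad p_i+q_j\ge u_{ij}\quad(1\le i,j\le d),
\]
which has $O(d^2)$ nonzero coefficients.

\begin{theorem}\label{thm:assign}
Every Horn formulation of $E_d$ has $2^{\Omega(d)}$ nonzero coefficients.
\end{theorem}

\begin{proof}
Take a Horn formulation with $\nu$ nonzero coefficients. Replace each $u_{ij}$ in it by an auxiliary variable $u'_{ij}$ and add $u'_{ij}\ge u_{ij}$. This preserves the projection, and now the $u_{ij}$ occur only as tails. By introducing variables for partial sums of tails, we may also assume that every inequality has at most three variables. The number of variables that occur is then $O(\nu+d^2)$.

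Let $H$ be the coefficient matrix, and let $K$ be the real cone defined by the $d!$ inequalities of $E_d$. The cone $\{z : Hz\ge0\}$ projects onto $K$. Indeed, its integer vectors can be added repeatedly to a solution, so they project into $K$. Conversely, the projection of the real solution set contains $\operatorname{conv}(E_d)=K$, and projection of a nonempty polyhedron commutes with taking its recession cone.

Let $Y$ be the polyhedron of all $\mu\ge0$ such that $\mu H$ has entry $1$ at $x_0$ and entry $0$ at every auxiliary variable. For $\mu\in Y$, write $\mu Hz=x_0-w(\mu)\cdot u$. By Farkas's lemma, $w(Y)$ is the convex hull of the permutation matrices. Since $Y$ is pointed, the matrix of each permutation $\sigma$ is the image of a vertex $\mu^\sigma$ of $Y$.

Let $R_\sigma$ be the set of rows in the support of $\mu^\sigma$. The only variables $u_{ij}$ in these rows are the $u_{i\sigma(i)}$, since their coefficients cannot cancel. Let $V_\sigma$ be the set of all other variables in these rows; it contains $x_0$. Each member of $V_\sigma$ has a nonnegative entry in $\mu^\sigma H$, so it is the head of a row in $R_\sigma$. Hence $|R_\sigma|\ge|V_\sigma|$. Because $\mu^\sigma$ is a vertex, the $R_\sigma\times V_\sigma$ submatrix of $H$ has linearly independent rows. It is therefore square and nonsingular. Consequently:
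\begin{quote}
$(*)$\quad A real vector that satisfies the homogeneous rows in $R_\sigma$ with equality, and vanishes at every $u_{i\sigma(i)}$, vanishes on $V_\sigma$.
\end{quote}

For each $i$, choose a real vector $r^i$ with $Hr^i\ge0$ whose projection has $x_0=1$ and has $u$ equal to the indicator matrix of row $i$. Choose $c^j$ in the same way for column $j$. These projections satisfy all $d!$ inequalities with equality. So $r^i$ and $c^j$ satisfy every row of every $R_\sigma$ with equality. Applying $(*)$ to $r^i-c^{\sigma(i)}$ gives
\begin{equation}\label{eq:margins}
r^i_v=c^{\sigma(i)}_v\qquad(v\in V_\sigma,\ 1\le i\le d).
\end{equation}

Call a variable $v$ \emph{concentrated} if some value $\beta_v$ occurs more than $2d/3$ times among $r^1_v,\dots,r^d_v$. Each $u_{ij}$ is concentrated with value $0$, and $x_0$ is concentrated with value $1$. Suppose that all members of $V_\sigma$ were concentrated. For the at most three variables of a row in $R_\sigma$, a single index $i$ would have $r^i_v=\beta_v$ for all of them. Thus $\beta$ would satisfy the rows in $R_\sigma$ with equality, and $(*)$ would give $\beta_{x_0}=0$. This is a contradiction, so every $V_\sigma$ contains a variable that is not concentrated.

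For such a variable $v$, fix a union $I_v$ of level sets of $i\mapsto r^i_v$ with $d/3\le|I_v|\le2d/3$. By \eqref{eq:margins}, the image $\sigma(I_v)$ is the same for all $\sigma$ with $v\in V_\sigma$. There are at most $d!/\binom d{|I_v|}$ such permutations. Hence there are at least $\binom d{\lceil d/3\rceil}$ variables, and $\nu=2^{\Omega(d)}$.
\end{proof}

\section{Relations among the formulation classes}\label{sec:class}

It remains to show that Table~\ref{tab} is complete. Let $\mathcal A$ be a set of tuples of nonzero integers. An \emph{$\mathcal A$-formulation} uses only inequalities $\sum_la_lz_l\ge b$ with $a\in\mathcal A$, distinct variables $z_l$, and an arbitrary integer $b$.

\begin{proposition}[Completeness of the list of types]\label{prop:types}
Suppose that $\mathcal A$ contains all tuples with a monotone pattern. Then there is exactly one type $\Sigma$ such that the sets with an $\mathcal A$-formulation are those with a $\Sigma$-formulation. They are the $F_\Sigma$-closed sets that have a formulation.
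\end{proposition}

\begin{proof}
Let $\Gamma$ consist of the patterns that are coordinatewise at most the pattern of some $a\in\mathcal A$. Every inequality with pattern in $\Gamma$ has an $\mathcal A$-formulation. To see this, multiply it by $\prod_l|a_l|$ and write each term as $a_lz'_l$, where $z'_l$ is a positive integer multiple of the original variable. Two monotone inequalities define $z'_l$. Unused positions of $a$ are filled with variables fixed at zero.

Pattern $(1,2)$ yields all Horn inequalities, by partial sums. Patterns $(2,0)$ and $(0,2)$ together define $z'=-z$, and so permit arbitrary changes of sign.

If $\Gamma$ contains both $(2,0)$ and $(0,2)$, then either $\Gamma=\TVPI$, or $\Gamma$ contains a pattern with three variables and yields $\All$. If $(2,0)\notin\Gamma$, then all patterns in $\Gamma$ are Horn. In that case either $(1,2)\in\Gamma$ and we obtain $\Horn$, or $\Gamma$ is $\Mon$ or $\Pack_k$ for some $k\le\infty$. The case $(0,2)\notin\Gamma$ is dual.

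For uniqueness, let $r$ consist of $p$ zeros and $q$ ones, and let $D_{p,q}=\{0,1\}^{p+q}\setminus\{r\}$. This set is defined by bounds and one inequality of pattern $(p,q)$. Suppose that it has a $\Sigma$-formulation. Lemmas~\ref{lem:easy} and~\ref{lem:clause} then give sets $P$ and $Q$ for $r$. Since all neighbors of $r$ in the cube lie in $D_{p,q}$, we have $|P|\ge p$ and $|Q|\ge q$. Hence $D_{p,q}$ has a $\Sigma$-formulation exactly when $(p,q)\in\Sigma$, so different types give different classes. The last assertion is Theorem~\ref{thm:main}.
\end{proof}

The types correspond to the Boolean co-clones in Post's lattice that contain implication and both constants~\cite{CKZ08}. Proposition~\ref{prop:types} shows that this part of the lattice, with the same operations, also governs integer linear systems. Our last statement determines where the correspondence is efficient.

\begin{corollary}[Dichotomy for conversion]\label{cor:dichotomy}
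For a type $\Sigma$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] Every formulation of a finite $F_\Sigma$-closed set can be converted into a $\Sigma$-formulation in polynomial time.
\item[\textup{(ii)}] Every finite $F_\Sigma$-closed set has a $\Sigma$-formulation whose size is polynomial in that of its smallest formulation.
\item[\textup{(iii)}] $\Sigma$ is $\Horn$, $\DHorn$, or $\All$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). Every type not listed in (iii) is contained in $\TVPI$, $\Pack_\infty$, or $\Cov_\infty$, so Theorem~\ref{thm:triangle} shows that (ii) implies (iii). Finally, (i) is trivial for $\All$. It holds for $\Horn$ by Theorem~\ref{thm:horn}(i), and for $\DHorn$ by negating all variables.
\end{proof}

\end{document}
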